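\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}\medskip}
\newcommand{\proofof}[1]{\noindent{\sc Proof} of #1.}

\begin{document}
\begin{center}
{\LARGE\sc The best and the worst shape for multivariate spacings and random coverings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} The maximal spacing of $n$ uniform points is the volume of the
largest empty homothetic copy of a reference set $A\subset\RR^d$. We prove that, for each
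$d\ge2$, it is asymptotically stochastically smallest for ellipsoids. In other words, small
random translates of an ellipsoid cover a region faster than those of any other set of the
same volume, convex or not. Among convex sets, simplices are the slowest. For $d\ge3$, the
key is a sharp inequality between Janson's constant and the volume of the projection body,
which makes the recent solution of Petty's conjecture applicable. In the plane, all centrally
symmetric convex sets have the same limit law. We show that this tie is broken by a term of
order $(\log n)^{-2}$, which is proportional to the volume product of $A$.

\medskip
\noindent{\it Keywords.} Multivariate spacings; random covering; projection body;
vector partition function; Euler characteristic; volume product\\
2020 AMS classification: 60D05, 52A40, 60G70, 62H15.}

\section{Introduction and main results}

Whoever wants to apply the maximal spacings test for multivariate uniformity, which is
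studied in \cite{BCP} and \cite{Hen}, must first choose a shape for the gaps. The underlying
limit theorem has been extended to nonuniform densities and to include boundary effects
(see \cite{ACF}, \cite{Pen}), and \cite{PY} treats the largest gap of arbitrary convex shape.
Here we ask how the prescribed shapes compare with each other.

Let $d\ge2$, and write $|\cdot|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm.
Let $X_1,X_2,\ldots$ be independent and uniformly distributed on a bounded Borel set
$K\subset\RR^d$ with $|K|=1$. We assume that the $\varepsilon$-neighbourhood of $\partial K$
has volume $O(\varepsilon)$, although only Theorem \ref{plane} uses more than
$|\partial K|=0$. A {\em reference set} is a compact set $A$ with $|A|=1$ whose nonempty
relatively open subsets have positive measure. The last condition merely discards
superfluous null sets. Put
\[
V_n(A)=\sup\{r^d:\ x+rA\subset K\setminus\{X_1,\ldots,X_n\}\text{ for some }x\}
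\]
and
\[
F_n(A,t)=\PP\big(nV_n(A)\le\log n+(d-1)\log\log n+t\big),\qquad t\in\RR.
\]
An empty copy $x+rA$ corresponds to a point $x$ that lies in none of the sets $X_j-rA$.
Small spacings thus mean efficient random covering.

For $u_1,\ldots,u_d\in\RR^d$, let $\gamma(u_1,\ldots,u_d)$ be the probability that a uniform
random unit vector lies in the convex cone generated by $u_1,\ldots,u_d$. For a finite
measure $S$ on the unit sphere, put
\begin{equation}\label{alpha}
\alpha(S)=\frac1{d!}\int\gamma(u_1,\ldots,u_d)\,|\det(u_1,\ldots,u_d)|\,
S(\mathrm du_1)\cdots S(\mathrm du_d).
\end{equation}
If $A$ has finite perimeter, let $S_A$ be its surface area measure, i.e., the image of surface
measure on the reduced boundary under the outer unit normal, and put $\alpha(A)=\alpha(S_A)$.
Otherwise, put $\alpha(A)=\infty$. Janson (\cite{Jan86}, \cite{Jan87}) proved that, for
convex $A$,
\begin{equation}\label{janson}
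\lim_{n\to\infty}F_n(A,t)=\exp\big(-\alpha(A)e^{-t}\big),\qquad t\in\RR.
\end{equation}
(His formula for $\alpha(A)$ involves a direction whose choice is almost everywhere
immaterial, and (\ref{alpha}) is the average over this direction.) The constant called
$\beta$ in \cite{Hen} is $\log\alpha(A)$. Cubes have $\alpha=1$. For a ball $B$ of volume one,
\[
\alpha(B)=2^{-d}\kappa_{d-1}^{d}\kappa_d^{2-d},
\]
where $\kappa_j$ is the volume of the unit ball of $\RR^j$. This equals $1$ if $d=2$ and
$3\pi^2/32<1$ if $d=3$. So balls cover space faster than cubes, whereas (\ref{janson}) cannot
tell discs from squares. Our main result identifies the extremal shapes in every dimension.

\begin{thm}\label{main}
Let $d\ge2$ and $t\in\RR$, and let $\Sigma$ be a simplex of volume one.
\begin{enumerate}
\item[\rm a)] If the reference set $A$ is not an ellipsoid, then $F_n(A,t)<F_n(B,t)$ for all
sufficiently large $n$.
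\item[\rm b)] If $A$ is convex and not a simplex, then $F_n(A,t)>F_n(\Sigma,t)$ for all
sufficiently large $n$.
\end{enumerate}
\end{thm}

This follows from three more precise statements. Write $h_Q(u)=\max_{y\in Q}y\cdot u$ for
compact $Q$. The projection body $\Pi A$ of a convex body $A$ is defined by
$h_{\Pi A}(y)=\frac12\int|y\cdot u|\,S_A(\mathrm du)$. For facts from convex geometry
used without further reference, see \cite{Sch14}.

\begin{thm}\label{convex}
Each convex reference set $A$ satisfies
\[
2^{-d}\,|\Pi A|\ \le\ \alpha(A)\ \le\ \frac{d^d}{d!}.
\]
Equality holds on the left if $A$ is centrally symmetric. It holds on the right if and only
if $A$ is a simplex.
\end{thm}

\begin{thm}\label{general}
Each reference set $A$ satisfies
\begin{equation}\label{limsup}
\limsup_{n\to\infty}F_n(A,t)\le\exp\big(-\alpha(A)e^{-t}\big),\qquad t\in\RR,
\end{equation}
and $\alpha(A)\ge\alpha(B)$. If $d\ge3$, then $\alpha(A)=\alpha(B)$ holds precisely for
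ellipsoids. If $d=2$, it holds precisely for centrally symmetric convex sets.
\end{thm}

\begin{thm}\label{plane}
Let $d=2$, and let $A=-A$ be a convex reference set with polar body
$A^\circ=\{y:h_A(y)\le1\}$. For fixed $t$, as $n\to\infty$,
\[
-e^{t}\log F_n(A,t)=1+\frac{\log\log n+t-1}{\log n}-\frac{|A^\circ|+o(1)}{4(\log n)^2}.
\]
\end{thm}

Part b) of Theorem \ref{main} is immediate from (\ref{janson}) and Theorem \ref{convex}.
Part a) follows from (\ref{janson}) and Theorem \ref{general}, unless $A$ is planar, convex
and centrally symmetric. In that case it follows from Theorem \ref{plane} and the
Blaschke--Santal\'o inequality $|A||A^\circ|\le\pi^2$, in which equality holds only for
ellipses.

For $d\ge3$, the inequality $\alpha(A)\ge\alpha(B)$ relies on a deep recent result, formerly
Petty's conjecture: each convex body $C\subset\RR^d$, $d\ge3$, satisfies
\begin{equation}\label{petty}
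|\Pi C|\ge\kappa_{d-1}^d\kappa_d^{2-d}\,|C|^{d-1},
\end{equation}
with equality if and only if $C$ is an ellipsoid. This is proved in the preprints \cite{Che}
for $d=3$ and \cite{OAI} for $d\ge4$. We use (\ref{petty}) nowhere else. It cannot be avoided,
since for symmetric convex $A$ the identity $\alpha(A)=2^{-d}|\Pi A|$ is the classical formula
for the cell density of a Poisson hyperplane mosaic (see \cite{SW}). For such $A$, the bound
$\alpha(A)\ge\alpha(B)$ just restates (\ref{petty}). What we add is the removal of symmetry and
of convexity, the characterization of simplices, and the planar expansion. For convex planar
sets, $\alpha(A)$ is the mixed area of $A$ and $-A$, and Theorem \ref{convex} is classical. A
link with the work of Schneider \cite{Sch70} is described in Section \ref{remarks}.

\section{Proof of Theorem \ref{convex}}

The lower bound comes from an inequality for finitely many vectors. Given
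$a_1,\ldots,a_N\in\RR^d$ and a $d$-element set $I\subset\{1,\ldots,N\}$, write
$a_I=(a_i)_{i\in I}$ and $\Delta_I=|\det a_I|$.

\begin{prop}\label{vectors}
If $a_1+\cdots+a_N=0$, then $\sum_I\gamma(a_I)\Delta_I\ge2^{-d}\sum_I\Delta_I$.
\end{prop}

We obtain this by averaging the lattice point count (\ref{count}) below. That count is
implicit in the theory of hypergeometric functions (combine Theorem 1.1 and Proposition 4.3
of \cite{Beu}), and it has relatives in \cite{BH} and \cite{FJ}. We give a short direct proof.
The validity of an expansion like (\ref{expansion}) on a zonotope goes back to \cite{DM} and
\cite{SV}.

\medskip
\proofof{Proposition \ref{vectors}} The function $\gamma$ is bounded, and it is continuous at
linearly independent tuples. Hence $\gamma\cdot|\det|$ is continuous. By continuity and
homogeneity, we may assume that the $a_i$ lie in $\ZZ^d$, and also that they span $\RR^d$.
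The zonotope $P=\sum_i[0,a_i]$ has volume $\sum_I\Delta_I$, and $P=-P$ because $\sum_ia_i=0$.

Let $v$ be a vector that lies in no proper subspace spanned by some of the $a_i$. Let
${\cal B}$ be the family of those $I$ for which $v$ lies in the cone generated by $a_I$. We
will show that
\begin{equation}\label{fixedv}
\sum_{I\in{\cal B}}\Delta_I\ge2^{-d}|P|,
\end{equation}
from which the assertion follows by averaging over $v$. Since ${\cal B}$ is locally constant
in $v$, we may take $v$ rational.

For $q\in(0,1)^N$ and $m\in\ZZ^d$, let $T(m)$ be the sum of
$q^k=q_1^{k_1}\cdots q_N^{k_N}$ over all $k\in\ZZ^N$ with $k\ge0$ and $\sum_ik_ia_i=m$.
For $I\in{\cal B}$, let $\Lambda_I$ be the lattice generated by $a_I$, which has index
$\Delta_I$ in $\ZZ^d$. Define $\xi_I\in\RR^d$ by $\xi_I\cdot a_i=\log q_i$, $i\in I$. We claim
that, for almost every $q$, there are $\Lambda_I$-periodic functions $p_I$ on $\ZZ^d$ with
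\begin{equation}\label{expansion}
T(m)=\sum_{I\in{\cal B}}e^{\xi_I\cdot m}p_I(m),\qquad m\in\ZZ^d\cap\inte P.
\end{equation}

We use Brion's theorem (see \cite{BP}, Section 3). It states that, for a rational polyhedron
$R\subset\RR^N$ containing no line, the series $\sum_{k\in R\cap\ZZ^N}q^k$ represents a
rational function, which is the sum of the corresponding rational functions of the tangent
cones of $R$ at its vertices.

Let $m\in\ZZ^d\cap\inte P$. Since $P=-P$, we have $\varepsilon v-m\in\inte P$ for a small
rational $\varepsilon>0$. Thus $\varepsilon v-m=\sum_i\tau_ia_i$ with rational
$\tau_i\in(0,1)$. The lattice points of
\[
R=\Big\{k\in\RR^N:\ \sum_ik_ia_i=m,\ \ k_i\ge-\tau_i\text{ for all }i\Big\}
\]
are exactly those that occur in $T(m)$. Moreover,
$R+\tau=\{z\ge0:\sum_iz_ia_i=\varepsilon v\}$. By the choice of $v$, the vertices of this
polyhedron correspond, through their supports, to the sets $I\in{\cal B}$. The tangent cone
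of $R$ at the vertex belonging to $I$ is obtained by dropping the inequalities with $i\in I$.
Its lattice points are therefore parametrized by the integers $k_j\ge0$, $j\notin I$, for
which $m-\sum_{j\notin I}k_ja_j\in\Lambda_I$. For such a point,
\[
q^k=e^{\xi_I\cdot m}\prod_{j\notin I}z_j^{k_j},\qquad\text{where }z_j=q_je^{-\xi_I\cdot a_j}.
\]
As $\Delta_Ia_j\in\Lambda_I$, summation of geometric series shows that the rational function
of this cone is $e^{\xi_I\cdot m}p_I(m)$, where
\[
p_I(m)=\sum_{0\le k_j<\Delta_I\ (j\notin I)}
\ind\Big\{m-\sum_{j\notin I}k_ja_j\in\Lambda_I\Big\}
\prod_{j\notin I}\frac{z_j^{k_j}}{1-z_j^{\Delta_I}}.
\]
This does not involve $\tau$, and it is $\Lambda_I$-periodic in $m$. Hence
(\ref{expansion}) holds outside the null set of those $q$ for which some $z_j$ equals $1$.

Now let $W\subset\ZZ^d$ be a finite set with $W-W\subset\inte P$, and consider the matrix
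$(T(m-m'))_{m,m'\in W}$. The matrix $(p_I(m-m'))$ has at most $\Delta_I$ different rows, and
the factor $e^{\xi_I\cdot(m-m')}$ only rescales rows and columns. By (\ref{expansion}), the
rank of $(T(m-m'))$ is thus at most $\sum_{I\in{\cal B}}\Delta_I$. On the other hand, this
matrix tends to the identity matrix as $q\to0$. Consequently,
\begin{equation}\label{count}
\#W\le\sum_{I\in{\cal B}}\Delta_I.
\end{equation}
For each $x$ we may take $W=\ZZ^d\cap(x+\frac12\inte P)$. The average of $\#W$ over
$x\in[0,1)^d$ is $2^{-d}|P|$, which gives (\ref{fixedv}). \bewend

For the upper bound we use the limiting form of an uncovered region, which goes back to
\cite{Hal}. Let $S$ be a finite measure on the unit sphere that satisfies
$\int u\,S(\mathrm du)=0$ and is not concentrated on a hyperplane through $0$. Let
$(u_i,t_i)$ be the points of a Poisson process with intensity measure $S(\mathrm du)\dd t$,
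$t>0$, and put
\[
Z=\{y\in\RR^d:\ y\cdot u_i\le t_i\text{ for all }i\}.
\]
Almost surely, $Z$ is a polytope with $0$ in its interior. For compact $Q\ne\emptyset$,
\begin{equation}\label{contain}
\PP(Q\subset Z)=\exp\Big(-\int\max(h_Q,0)\dd S\Big).
\end{equation}
The first identity below is an instance of the harmonic mean formula of \cite{Ald}.

\begin{prop}\label{cell}
We have $\alpha(S)=\BE[1/|Z|]$. If $S=S_A$ for a convex reference set $A$, and if $\rho$ is
the largest $r$ such that $Z$ contains a translate of $rA$, then
\begin{equation}\label{fill}
\alpha(A)=\frac{d^d}{d!}\,\BE\Big[\frac{\rho^d}{|Z|}\Big].
\end{equation}
\end{prop}

\proofof{Proposition \ref{cell}} Given $y\in Z$, the points $(u_i,t_i-y\cdot u_i)$ form a
Poisson process of the same intensity on $\{t>\max(-y\cdot u,0)\}$. So the law of $Z-y$ given
$y\in Z$ is that of $Z$ given $-y\in Z$. The two conditions have the same probability since
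$\int u\,S(\mathrm du)=0$. Integrating over $y$, we get, for measurable $\varphi\ge0$,
\begin{equation}\label{shift}
\BE\int_Z\varphi(Z-y,-y)\dd y=\BE\int_Z\varphi(Z,y)\dd y.
\end{equation}

Almost surely, no $d+1$ of the hyperplanes $\{y\cdot u_i=t_i\}$ have a common point. Each
vertex of $Z$ thus lies on exactly $d$ of them, and their normals generate its normal cone.
The corresponding values of $\gamma$ add up to $1$. We insert this sum into $\BE[1/|Z|]$,
apply the multivariate Mecke formula (see \cite{LP}), and substitute $t_j=y\cdot u_j$,
$j=1,\ldots,d$. With $u=(u_1,\ldots,u_d)$ and $C_u=\{z:z\cdot u_j\le0,\ j=1,\ldots,d\}$, the
result is
\[
\BE\frac1{|Z|}=\frac1{d!}\int\gamma(u)\,|\det u|\
\BE\bigg[\int_Z\frac{\ind\{-y\in C_u\}}{|(Z-y)\cap C_u|}\dd y\bigg]S^{\otimes d}(\mathrm du).
\]
By (\ref{shift}), the inner expectation equals $1$ if $\det u\ne0$. This proves the first
assertion.

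For the second, we may assume $0\in A$. For $r>0$, let $Z_r=\{y:y+rA\subset Z\}\subset Z$.
Then $|Z_r|>0$ if and only if $\rho>r$. Apply (\ref{shift}) to
$\varphi(Z,y)=\ind\{y\in Z_r\}/(|Z||Z_r|)$, read as $0$ if $|Z_r|=0$. This gives
\[
\BE\frac{\ind\{\rho>r\}}{|Z|}=\BE\frac{\ind\{rA\subset Z\}}{|Z_r|}.
\]
Since $\int h_A\dd S_A=d$, we have $\PP(rA\subset Z)=e^{-dr}$. Given this event, the points
$(u_i,t_i-rh_A(u_i))$ form a copy of the original process, so that $Z_r$ has the law of $Z$.
The right-hand side is therefore $e^{-dr}\alpha(A)$. Multiplying by $d\,r^{d-1}$ and
integrating over $r>0$ yields (\ref{fill}). \bewend

\proofof{Theorem \ref{convex}} The volume formula for zonoids says that $|\Pi A|$ is the
right-hand side of (\ref{alpha}), with $S=S_A$ and with $\gamma$ replaced by $1$. Partition
the sphere into Borel sets of small diameter, and let $a_i$ be the integral of
$u\,S_A(\mathrm du)$ over the $i$th set. Then $\sum_ia_i=0$. As the mesh tends to $0$, the
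measure with masses $\|a_i\|$ at the points $a_i/\|a_i\|$, $a_i\ne0$, converges weakly to
$S_A$. Since both kernels are continuous, Proposition \ref{vectors} gives
$\alpha(A)\ge2^{-d}|\Pi A|$. If $S_A$ is even, equality holds, because the $2^d$ cones
generated by $\pm u_1,\ldots,\pm u_d$ tile $\RR^d$.

The upper bound follows from (\ref{fill}) and $\rho^d\le|Z|$. Equality means that $Z$ is
almost surely homothetic to $A$, which is true if $A$ is a simplex. Conversely, suppose that
it is true. Then $A$ is a polytope, with facet normals $v_1,\ldots,v_N$, say, and
$Z=\{y:y\cdot v_j\le\tau_j,\ j\le N\}$ with independent exponential variables $\tau_j$. If
$Z=x+rA$, then each constraint yields a facet, whence $\tau_j=x\cdot v_j+rh_A(v_j)$ for all
$j$. So $(\tau_1,\ldots,\tau_N)$ lies almost surely in a fixed subspace of dimension at most
$d+1$, which forces $N=d+1$. \bewend

\section{Proof of Theorem \ref{general}}\label{secgen}

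We may assume that $0\in A$ and that $\|x\|<D$ for all $x\in A$. Under $\PP_\lambda$, let
$\eta$ be a stationary Poisson process of intensity $\lambda$ in $\RR^d$, and consider the
open set of uncovered points
\[
U=\{y:\ (y+A)\cap\eta=\emptyset\}.
\]
The function $g(y)=|(A+y)\setminus A|$ is continuous, even and subadditive, and $g(y)=1$ if
$\|y\|\ge2D$. Hence $\lceil2D/\|y\|\rceil\,g(y)\ge1$ for $y\ne0$, and so
\begin{equation}\label{growth}
g(y)\ge\frac{\|y\|}{2D+\|y\|}.
\end{equation}

\begin{prop}\label{cube}
If $Q$ is an open cube of side $L$, then
\[
\liminf_{\lambda\to\infty}\ \lambda^{-d}e^{\lambda}\,\PP_\lambda(U\cap Q\ne\emptyset)
\ge L^d\alpha(A).
\]
\end{prop}

\proofof{Proposition \ref{cube}} Let $U^0$ have the law of $U$ given $0\in U$, and put
$Y_\lambda=|\{y\in\lambda U^0:\|y\|\le\lambda L\sqrt d\}|$. By stationarity,
\[
\PP_\lambda(U\cap Q\ne\emptyset)=\int_Q\BE\frac{\ind\{y\in U\}}{|U\cap Q|}\dd y
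\ge L^d\lambda^de^{-\lambda}\,\BE\frac1{Y_\lambda}.
\]
It remains to show that $\liminf\BE[1/Y_\lambda]\ge\alpha(A)$. For a finite set
$\Phi\ne\emptyset$,
\begin{equation}\label{finite}
\PP(\Phi\subset\lambda U^0)=\exp\big(-\lambda\,|(A+\lambda^{-1}\Phi)\setminus A|\big).
\end{equation}
In particular, (\ref{growth}) gives a constant $c>0$ such that
\begin{equation}\label{dominate}
\PP(y\in\lambda U^0)=e^{-\lambda g(y/\lambda)}\le e^{-c\|y\|},\qquad
\|y\|\le\lambda L\sqrt d.
\end{equation}

Suppose first that $A$ has finite perimeter. Theorem 1.1 of \cite{KR} states that then, for
every finite $\Phi\ne\emptyset$,
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-1}|(A+\varepsilon\Phi)\setminus A|
=\int\max(h_\Phi,0)\dd S_A.
\]
Together with (\ref{growth}), this shows that $S_A$ is not concentrated on a hyperplane
through $0$. Also, $\int u\,S_A(\mathrm du)=0$ by the divergence theorem. Let $Z$ be the
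random polytope associated with $S_A$. By (\ref{contain}) and (\ref{finite}),
$\PP(\Phi\subset\lambda U^0)\to\PP(\Phi\subset Z)$. For fixed $s$, Fubini's theorem now shows
that all moments of the bounded variables $|\{y\in\lambda U^0:\|y\|\le s\}|$ converge to those
of $|\{y\in Z:\|y\|\le s\}|$, which implies convergence in distribution. By (\ref{dominate}),
the expected contribution of $\{\|y\|>s\}$ to $Y_\lambda$ tends to $0$ as $s\to\infty$,
uniformly in $\lambda$. Thus $Y_\lambda$ converges in distribution to $|Z|$. Fatou's lemma
and Proposition \ref{cell} give $\liminf\BE[1/Y_\lambda]\ge\alpha(A)$.

Now let $A$ have infinite perimeter. By continuity and subadditivity,
$g(\varepsilon y)/\varepsilon$ converges to $p(y)=\sup_{s>0}g(sy)/s\in[0,\infty]$ as
$\varepsilon\downarrow0$. The function $p$ is even, positively homogeneous and subadditive, so
$\{p<\infty\}$ is a linear subspace. If it were all of $\RR^d$, the difference quotients of
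$\ind_A$ would be bounded in $L^1$, and $A$ would have finite perimeter. Hence $p=\infty$
almost everywhere. Dominated convergence and (\ref{dominate}) yield $\BE Y_\lambda\to0$, and
so $\BE[1/Y_\lambda]\ge1/\BE Y_\lambda\to\infty$. \bewend

To return to a fixed sample size, put
\[
\ell=\log n+(d-1)\log\log n+t,\qquad r=(\ell/n)^{1/d},\qquad
\lambda_\pm=\ell\,(1\pm n^{-1/3}).
\]
Let $K_n=r^{-1}K$, so that $|K_n|=n/\ell$. Let $K_n^-$ be the set of points at distance more
than $D$ from the complement of $K_n$. Under $\PP_{\lambda_\pm}$, we can realize
$\eta\cap K_n$ as $r^{-1}\{X_1,\ldots,X_{N_\pm}\}$, where $N_\pm$ is an independent Poisson
variable with mean $n\pm n^{2/3}$. We have $N_-\le n\le N_+$ with probability
$1-O(n^{-1/3})$. If $n\le N_+$ and $y\in U\cap K_n^-$, then the compact set $r(y+A)$ lies in
the interior of $K$ and avoids $X_1,\ldots,X_n$. So does a slightly larger copy, whence
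$V_n(A)>r^d$. Therefore,
\begin{equation}\label{upper}
F_n(A,t)\le\PP_{\lambda_+}(U\cap K_n^-=\emptyset)+O(n^{-1/3}).
\end{equation}
If $A$ is convex, then $V_n(A)>r^d$ implies that $K$ contains an empty translate of $rA$.
In this case, we also have
\begin{equation}\label{lower}
F_n(A,t)\ge\PP_{\lambda_-}(U\cap K_n=\emptyset)-O(n^{-1/3}).
\end{equation}

\proofof{Theorem \ref{general}} Fix $L$. As $|\partial K|=0$, the set $K_n^-$ contains
$(1+o(1))(n/\ell)(L+2D)^{-d}$ translates of a cube of side $L$ at mutual distances at least
$2D$. The events that $U$ meets these cubes are independent. Since
$(n/\ell)\lambda_+^de^{-\lambda_+}\to e^{-t}$, Proposition \ref{cube} and (\ref{upper}) give
\[
\limsup_{n\to\infty}F_n(A,t)\le\exp\Big(-\alpha(A)e^{-t}\Big(\frac L{L+2D}\Big)^d\Big).
\]
Letting $L\to\infty$ proves (\ref{limsup}).

To bound $\alpha(A)$, we may assume finite perimeter, and we convexify as in \cite{Zha}. By
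Minkowski's existence theorem, there is a convex body $C$ with $0\in\inte C$ and $S_C=S_A$.
The Wulff inequality (see \cite{FMP}) states that
\[
\int h_C\dd S_A\ge d\,|A|^{1-1/d}|C|^{1/d},
\]
with equality only if $A$ differs from a homothet of $C$ by a null set. The left-hand side
is $d|C|$. Hence $|C|\ge1$, and equality forces the reference set $A$ to be a translate of
$C$. By homogeneity, Theorem \ref{convex} and (\ref{petty}) give
\[
\alpha(A)=\alpha(S_C)\ge2^{-d}|\Pi C|\ge\alpha(B)\,|C|^{d-1}\ge\alpha(B).
\]
If $d=2$, then $\Pi C$ is a rotated copy of $C-C$. In this case, (\ref{petty}) is replaced by
the Brunn--Minkowski inequality $|C-C|\ge4|C|$, where equality holds precisely for centrally
symmetric $C$. The asserted cases of equality can now be read off. \bewend

\section{Proof of Theorem \ref{plane}}

Throughout this section, $d=2$ and $A=-A$ is convex. We keep the notation of Section
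\ref{secgen}, and we choose $r_0>0$ so that $A$ contains the closed disc of radius $r_0$
about $0$. The letters $c,c'$ denote positive constants that do not depend on $\lambda$ or
$n$ and may change from line to line.

The set $U$ is the complement of the union of the {\em grains} $x+A$, $x\in\eta$. The
expected Euler characteristic of this union is the same for all $A$. However, a single gap in
the sample may give rise to two components of $U$, which are separated by a slight overlap of
two grains. We call a nonempty intersection of two grains a {\em lens}, and we begin with the
geometry of $H_x=A\cap(A+x)$. Let $w^\perp$ denote $w$ rotated by a right angle.

\begin{prop}\label{lens}
For almost every $x\in2A$, the curves $\partial A$ and $\partial A+x$ meet in exactly two
points $a,b$, the corners of $H_x$. The vector $w=w(x)=a-b$, defined up to sign, has the
following properties, where $c_1=1+2D/r_0$.
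\begin{enumerate}
\item[\rm a)] $\int_{2A}\varphi(w(x))\dd x=\int_{2A}\varphi(w)\dd w$ for each even measurable
$\varphi\ge0$.
\item[\rm b)] $\|w\|\le\diam H_x\le c_1\|w\|$.
\item[\rm c)] $0\le|A+H_x|-1-2h_A(w^\perp)\le3|H_x|$.
\end{enumerate}
\end{prop}

\proofof{Proposition \ref{lens}} Let $x\ne0$ be an interior point of $2A$ that is parallel to
no segment in $\partial A$. This excludes only a null set. Let $f(s)$ be the length of the
chord of $A$ parallel to $x$ at signed distance $s$ from $0$. On its support $[-s_1,s_1]$,
where $s_1\ge r_0$, the function $f$ is even, concave and continuous, with $f(\pm s_1)=0$ and
$f(0)>\|x\|$. Hence $f(s)=\|x\|$ has exactly two solutions $\pm s_0$, and each of these two
chords yields one common point of the curves. The reflection $z\mapsto x-z$ interchanges $A$
and $A+x$, and its fixed point $x/2$ is interior to both. Thus $a+b=x$, and $\partial H_x$
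consists of an arc $\Gamma\subset\partial A$ from $a$ to $b$ and its image $x-\Gamma$.

a) By what we have just seen and by $A=-A$, almost every point of $2A$ has exactly two
preimages under each of the maps $(a,b)\mapsto a+b$ and $(a,b)\mapsto a-b$ on
$\partial A\times\partial A$. These maps are Lipschitz, and their Jacobians have the same
modulus $j(a,b)$. By the area formula, both sides of a) equal
$\frac12\iint\varphi(a-b)j(a,b)\dd a\dd b$.

b) The line parallel to $x$ at signed distance $s$ meets $H_x$ only if $|s|\le s_0$. It then
does so in a segment that meets $[a,b]$ and has length
\[
f(s)-\|x\|\le f(0)-f(s_0)\le f(0)s_0/s_1\le D\|w\|/r_0,
\]
since $2s_0\le\|w\|$. This gives the upper bound. The lower bound is trivial.

c) First, $|A+H_x|\ge|A+[a,b]|=1+2h_A(w^\perp)$. Next,
$|A+H_x|=1+\int h_A\dd S_{H_x}+|H_x|$. The arcs $\Gamma$ and $x-\Gamma$ each contribute to
the integral twice the area of the sector $\bigcup_{z\in\Gamma}[0,z]$. This sector is covered
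by the triangle with vertices $0,a,b$ and by the convex hull of $\Gamma$, which is one half
of $H_x$. So the integral is at most $2|\det(a,b)|+2|H_x|$. Finally,
$|\det(a,b)|=|a\cdot w^\perp|\le h_A(w^\perp)$. \bewend

Fix an integer $L\ge10D+10$. On the torus $\TT=\RR^2/L\ZZ^2$, any intersection of grains is
empty or a copy of a convex set. We shall use the following estimates both on $\TT$ and in the
plane. If $U$ meets the disc $O_y$ of radius $1/\lambda$ about $y$, then
$y+(1-(r_0\lambda)^{-1})A$ contains no point of $\eta$. In view of (\ref{growth}), it follows
that, for large $\lambda$ and for $y,y'$ at distance $s$,
\begin{align}
&\PP_\lambda(U\cap O_y\ne\emptyset)\le c'e^{-\lambda},\label{one}\\
&\PP_\lambda(U\cap O_y\ne\emptyset,\ U\cap O_{y'}\ne\emptyset)
\le c'e^{-\lambda-c\lambda\min(s,1)}.\label{two}
\end{align}

\begin{prop}\label{torus}
For a Poisson process $\eta$ of intensity $\lambda\to\infty$ on $\TT$,
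\[
\PP_\lambda(U\ne\emptyset)=L^2e^{-\lambda}\big(\lambda^2-\lambda-\tfrac14|A^\circ|+o(1)\big).
\]
\end{prop}

\proofof{Proposition \ref{torus}} Let $\chi$ be the Euler characteristic of
$\TT\setminus U$, and let $M$ be the number of lenses that meet no third grain. We will show
that $\ind\{U\ne\emptyset\}$ equals $-\chi-M$, up to an error of expectation
$o(e^{-\lambda})$.

\smallskip
{\em Step 1: The two expectations.} By inclusion and exclusion, $\chi$ is the alternating sum
over $k\ge1$ of the numbers of $k$-sets of grains with a common point. By the iterated
translative formula (see \cite{SW}, Section 6.4), the set of $(x_2,\ldots,x_k)$ with
$A\cap(A+x_2)\cap\cdots\cap(A+x_k)\ne\emptyset$ has measure $k+k(k-1)V(A,-A)=k^2$, where $V$
denotes mixed area. This gives the classical formula
\begin{equation}\label{euler}
\BE\chi=L^2\sum_{k\ge1}(-1)^{k-1}k^2\frac{\lambda^k}{k!}=-L^2(\lambda^2-\lambda)e^{-\lambda}.
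\end{equation}
By the Mecke formula, $\BE M=\frac12L^2\lambda^2\int_{2A}\exp(-\lambda|A+H_x|)\dd x$. Parts a)
and c) of Proposition \ref{lens} yield
\[
\BE M\le\tfrac12L^2\lambda^2e^{-\lambda}\int_{\RR^2}e^{-2\lambda h_A(w^\perp)}\dd w
=\tfrac14L^2e^{-\lambda}|A^\circ|,
\]
because $\int e^{-h_A}=2|A^\circ|$. Put $\delta=\lambda^{-9/10}$. On
$\{\|w(x)\|\le\delta\}$, part b) gives $\lambda|H_x|\le c'\lambda\delta^2\to0$. Restricting
the integral to this set and using $\lambda\delta\to\infty$, we get a matching lower bound.
Thus
\begin{equation}\label{necks}
\BE M=L^2e^{-\lambda}\big(\tfrac14|A^\circ|+o(1)\big).
\end{equation}

\smallskip
{\em Step 2: Large uncovered sets.} Let ${\cal E}$ be the event that $\diam U>\delta$.
Covering $\TT$ by $O(\lambda^2)$ discs $O_y$, we obtain from (\ref{two}) that
$\PP_\lambda({\cal E})\le c'\lambda^4\exp(-\lambda-c\lambda^{1/10})$. The event ${\cal E}$ is
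decreasing in $\eta$, so the Harris inequality (see \cite{LP}) gives
\[
\BE\big[(1+\#\eta)^2\ind_{\cal E}\big]\le\BE\big[(1+\#\eta)^2\big]\,\PP_\lambda({\cal E})
=o(e^{-\lambda}).
\]
Both $M$ and $|\chi|$ are at most $(1+\#\eta)^2$. For $\chi$, note that the Betti numbers of
$\TT\setminus U$ in degrees $0$ and $1$ are at most $\#\eta$ and $\binom{\#\eta}2$ by the nerve
theorem, and that the one in degree $2$ is at most $1$. Hence ${\cal E}$ is negligible.

\smallskip
{\em Step 3: Counting components.} The ray from the centre of a lens through a corner leaves
both grains at that corner. So the corners of a lens counted by $M$ lie in the closure of
$U$. In particular, $\chi=M=0$ if $U=\emptyset$.

Suppose that $U\ne\emptyset$, that $\diam U\le\delta$, and that $\lambda$ is large. Let $O$ be
the open disc of radius $c_2\delta$ about some point of $U$, where $c_2=3+2(D+1)/r_0$. Let $N$
be the number of components of $U$, and let $\nu$ be the number of lenses contained in $O$.
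By Proposition \ref{lens} b), each lens counted by $M$ lies in $O$, whence $M\le\nu$. We claim
that
\begin{equation}\label{topology}
1\le N\le1+\nu,\qquad\text{and}\qquad N=1+M\ \text{ if }\nu\le1.
\end{equation}

Lift $O$ and the grains $G_1,\ldots,G_k$ that meet $O$ to the plane, and compactify the plane
to a sphere. The sets $E_i=G_i\cup O^c$ are closed and connected, and $U$ is the complement of
their union.

No single $E_i$ separates two points $y,y'\in U$. Indeed, let $G_i=x+A$ and
$s=2\delta/r_0\le1$. Then $x'=x+(1+s)(y'-y)/s$ lies in $G_i$, and
\[
z:=y+s(y-x)=y'+s(y'-x').
\]
By convexity, the segments $[y,z]$ and $[y',z]$ avoid $G_i$. They lie in $O$ because
$\|z-y\|\le s(D+1)$.

We now use two classical separation theorems of Janiszewski type. Let $E,E'$ be closed subsets
of the sphere whose intersection has $m+1$ components.
\begin{enumerate}
\item[(i)] If a set $Y\subset(E\cup E')^c$ meets $l$ components of $E^c$ and only one of
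$E'^c$, then it meets at most $l+m$ components of $(E\cup E')^c$.
\item[(ii)] If $E$ and $E'$ are connected and $m\ge1$, then $(E\cup E')^c$ is disconnected.
\end{enumerate}
Both follow from the Mayer--Vietoris sequence of the open sets $E^c$ and $E'^c$, since the
first homology group of their union has rank $m$ by Alexander duality.

Apply (i) successively for $j=2,\ldots,k$, with $E=E_1\cup\cdots\cup E_{j-1}$, $E'=E_j$ and
$Y=U$. Here, $E\cap E'$ is the union of $O^c$ and the sets $G_i\cap G_j$, $i<j$. A lens that is
not contained in $O$ is attached to $O^c$. So $m$ is at most the number of lenses
$G_i\cap G_j\subset O$ with $i<j$, and summation gives $N\le1+\nu$. This also settles the case
$\nu=0$. If $\nu=1$, number the grains so that the lens in $O$ is $G_{k-1}\cap G_k$. Then
$m=0$ for all $j<k$. If this lens meets a third grain $G_i$, it is attached to $O^c$ through
$G_i\cap G_k$. In that case $m=0$ also for $j=k$, so that $N=1$ and $M=0$. Otherwise $m=1$ for
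$j=k$, and (ii) gives $N=2$, while $M=1$. This proves (\ref{topology}).

The set $\overline O\setminus U$ is connected and has $N$ holes. It meets $\TT\setminus O$,
which has Euler characteristic $-1$, in a circle. Hence $\chi=-N$, and (\ref{topology})
implies
\begin{equation}\label{error}
\big|\ind\{U\ne\emptyset\}+\chi+M\big|=|1-N+M|\le\nu(\nu-1).
\end{equation}

\smallskip
{\em Step 4: Two small lenses.} Call a lens small if its diameter is at most $2c_2\delta$.
Let $J$ be the number of ordered pairs of different small lenses that are within distance
$2c_2\delta$ of each other and of $U$. In Step 3, we have $\nu(\nu-1)\le J$. By Proposition
\ref{lens} a) and b), the set of $x\in2A$ for which $H_x$ is small has area $O(\delta^2)$.
Thus the triples of centres that produce two small lenses with a common grain have measure
$O(\delta^4)$. The quadruples that produce two small lenses within distance $2c_2\delta$ have
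measure $O(\delta^6)$. Adding points to $\eta$ only diminishes $U$, and by (\ref{one}) the
probability that $U$ meets a given disc of radius $O(\delta)$ is
$O(\lambda^2\delta^2e^{-\lambda})$. The Mecke formula now gives
\[
\BE J\le c'(\lambda^3\delta^4+\lambda^4\delta^6)\,\lambda^2\delta^2e^{-\lambda}
=O(\lambda^{-2/5}e^{-\lambda}).
\]
Together with Step 2 and (\ref{error}), this shows that
$\PP_\lambda(U\ne\emptyset)=-\BE\chi-\BE M+o(e^{-\lambda})$. It remains to insert
(\ref{euler}) and (\ref{necks}). \bewend

\proofof{Theorem \ref{plane}} Let $Q_z=z+[0,1)^2$, $z\in\ZZ^2$. Each square has eight
neighbours, four of which precede it in the lexicographic order. Let $I_z$ be the indicator of
the event that $U$ meets $Q_z$ but none of these four squares. Since $I_z$ depends only on the
points of $\eta$ in a square of side $2D+3<L$, it can also be defined on $\TT$, with the same
expectation $\theta(\lambda)$. On $\TT$, we have $\sum_zI_z=\ind\{U\ne\emptyset\}$ outside
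${\cal E}$. Proposition \ref{torus} thus yields
\begin{equation}\label{theta}
\theta(\lambda)=e^{-\lambda}\big(\lambda^2-\lambda-\tfrac14|A^\circ|+o(1)\big).
\end{equation}

We return to the plane and take $\lambda=\lambda_\pm$. Let
${\cal Z}=\{z:Q_z\subset K_n^-\}$. Call a square marginal if its index is not in ${\cal Z}$,
but it meets $K_n$ or has a neighbour with index in ${\cal Z}$. By our assumption on
$\partial K$, there are $O(\sqrt n)$ marginal squares, and $\#{\cal Z}=n/\ell+O(\sqrt n)$. By
(\ref{one}), $U$ meets a marginal square with probability
$O(\sqrt n\lambda^2e^{-\lambda})=O(n^{-1/3})$. If it meets none, then each of the statements
$U\cap K_n=\emptyset$ and $U\cap K_n^-=\emptyset$ is equivalent to
$\sum_{z\in{\cal Z}}I_z=0$. To see this, consider the first $z\in{\cal Z}$ for which $U$ meets
$Q_z$.

Write $z\sim z'$ if the coordinates of $z$ and $z'$ differ by at most $2D+3$. Then $I_z$ is
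independent of the family $(I_{z'})_{z'\not\sim z}$. The Chen--Stein bound (\cite{AGG},
Theorem 1) gives, with sums over $z,z'\in{\cal Z}$,
\[
\Big|\PP_\lambda\Big(\sum_zI_z=0\Big)-e^{-\theta(\lambda)\#{\cal Z}}\Big|
\le\sum_{z\sim z'}\theta(\lambda)^2+\sum_{z\sim z',\,z\ne z'}\BE[I_zI_{z'}].
\]
For neighbouring squares, $I_zI_{z'}=0$. All other pairs of different squares are at distance
at least $1$, so that $\BE[I_zI_{z'}]\le c'\lambda^4e^{-(1+c)\lambda}$ by (\ref{two}). Since
there are $O(n)$ terms, the bound is $O(n^{-c})$ for some $c>0$. From (\ref{upper}),
(\ref{lower}), (\ref{theta}) and $\lambda_\pm=\ell+O(n^{-1/4})$, we conclude that
\[
F_n(A,t)=\exp\Big(-ne^{-\ell}\Big(\ell-1-\frac{|A^\circ|+o(1)}{4\ell}\Big)\Big)+O(n^{-c}).
\]
Since $ne^{-\ell}=e^{-t}/\log n$ and $\ell=\log n+\log\log n+t$, the theorem is proved. \bewend

\section{Concluding remarks}\label{remarks}

\begin{enumerate}
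\item[1)] For convex reference sets, the sharp bounds for the constant $\beta$ in the critical
value of the spacings test are $\log\alpha(B)$ and $\log(d^d/d!)$. If $d=3$, they read
$3\pi^2/32\le e^\beta\le9/2$. Among centrally symmetric convex sets in the plane,
parallelograms are the slowest to cover, by Theorem \ref{plane} and Mahler's inequality
$|A||A^\circ|\ge8$.

\item[2)] In \cite{Jan86}, the covering sets may be independent copies of a random convex body
$A$. If $|A|=1$ almost surely, the constant in the limit law is $\alpha(\BE S_A)$. The convex
body $C$ with $S_C=\BE S_A$ satisfies $d|C|=\BE\int h_C\dd S_A\ge d|C|^{1/d}$, and the
argument of Section \ref{secgen} again gives $\alpha(\BE S_A)\ge\alpha(B)$. So neither random
rotations nor mixtures of shapes improve on the limit law of the ball.

\item[3)] Weighting the law of $Z$ by $1/(\alpha(A)|Z|)$ gives the law of the typical uncovered
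cell. If we omit $\gamma$ in the proof of Proposition \ref{cell}, we find that the mean number
of vertices of this cell is $|\Pi A|/\alpha(A)$. Theorem \ref{convex} says that this number
never exceeds the value $2^d$ known from Poisson hyperplane mosaics.

\item[4)] For a convex reference set, the volume of the higher-order difference body
$\{(x_1,\ldots,x_m):A\cap(A+x_1)\cap\cdots\cap(A+x_m)\ne\emptyset\}$ is a polynomial in $m$
with leading term $\alpha(A)m^d$, by the iterated translative formula. Schneider \cite{Sch70}
proved that this volume is at most $\binom{dm+d}{d}$. Letting $m\to\infty$ gives another proof
of $\alpha(A)\le d^d/d!$, though not of the case of equality. In the same way, the bound
$\alpha(A)\ge\alpha(B)$ for convex $A$ and $d\ge3$ is a limiting case of his conjecture that
ellipsoids minimize this volume. Theorem \ref{plane} has no such counterpart, since the volume
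is $(m+1)^2$ for every centrally symmetric planar $A$.

\item[5)] The sample size from which Theorem \ref{main} applies depends on $A$. We do not know
whether ellipsoids remain asymptotically optimal against reference sets that vary with $n$,
for instance sets whose boundaries oscillate on the scale $1/\log n$.
\end{enumerate}

{\small
\begin{thebibliography}{99}
\bibitem{ACF} Aaron, C., Cholaquidis, A., Fraiman, R. (2017). A generalization of the
maximal-spacings in several dimensions and a convexity test. {\em Extremes} 20, 605--634.
\bibitem{Ald} Aldous, D. (1989). {\em Probability Approximations via the Poisson Clumping
Heuristic}. Springer.
\bibitem{AGG} Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson
approximations: the Chen--Stein method. {\em Ann. Probab.} 17, 9--25.
\bibitem{BP} Barvinok, A., Pommersheim, J. (1999). An algorithmic theory of lattice points in
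polyhedra. In: {\em New Perspectives in Algebraic Combinatorics}, MSRI Publ. 38, 91--147.
\bibitem{BCP} Berrendero, J.R., Cuevas, A., Pateiro-L\'opez, B. (2012). A multivariate
uniformity test for the case of unknown support. {\em Stat. Comput.} 22, 259--271.
\bibitem{Beu} Beukers, F. (2016). Monodromy of $A$-hypergeometric functions. {\em J. Reine
Angew. Math.} 718, 183--206. Numbering as in arXiv:1101.0493.
\bibitem{BH} Borisov, L., Hua, Z. (2009). On the conjecture of King for smooth toric
Deligne--Mumford stacks. {\em Adv. Math.} 221, 277--301.
\bibitem{Che} Chen, Feng, Li, Xi, Xu (2026). Preprint on Petty's conjecture in dimension
three, Theorem 1.1, as quoted in the introduction of \cite{OAI}.
\bibitem{DM} Dahmen, W., Micchelli, C.A. (1988). The number of solutions to linear Diophantine
equations and multivariate splines. {\em Trans. Amer. Math. Soc.} 308, 509--532.
\bibitem{FMP} Figalli, A., Maggi, F., Pratelli, A. (2010). A mass transportation approach to
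quantitative isoperimetric inequalities. {\em Invent. Math.} 182, 167--211.
\bibitem{FJ} Forsg{\aa}rd, J., Johansson, P. (2015). On the order map for hypersurface
coamoebas. {\em Ark. Mat.} 53, 79--104.
\bibitem{Hal} Hall, P. (1985). Distribution of size, structure and number of vacant regions in
a high-intensity mosaic. {\em Z. Wahrsch. Verw. Gebiete} 70, 237--261.
\bibitem{Hen} Henze, N. (2017). On the consistency of the spacings test for multivariate
uniformity. arXiv:1708.09211.
\bibitem{Jan86} Janson, S. (1986). Random coverings in several dimensions. {\em Acta Math.}
156, 83--118.
\bibitem{Jan87} Janson, S. (1987). Maximal spacings in several dimensions. {\em Ann. Probab.}
15, 274--280.
\bibitem{KR} Kiderlen, M., Rataj, J. (2018). Dilation volumes of sets of finite perimeter.
{\em Adv. Appl. Probab.} 50, 1095--1118. Numbering as in arXiv:1708.09191.
\bibitem{LP} Last, G., Penrose, M. (2017). {\em Lectures on the Poisson Process}. Cambridge
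University Press.
\bibitem{OAI} OpenAI (2026). Petty's projection-volume conjecture in dimensions at least four.
Preprint, github.com/openai/math.
\bibitem{Pen} Penrose, M.D. (2023). Random Euclidean coverage from within. {\em Probab. Theory
Related Fields} 185, 747--814.
\bibitem{PY} Peres, Y., Yang, B. (2026). Maximal volume of convex bodies avoiding random points
and lacunary dilates. arXiv:2610.09790.
\bibitem{Sch70} Schneider, R. (1970). Eine Verallgemeinerung des Differenzenk\"orpers.
{\em Monatsh. Math.} 74, 258--272.
\bibitem{Sch14} Schneider, R. (2014). {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd
ed. Cambridge University Press.
\bibitem{SW} Schneider, R., Weil, W. (2008). {\em Stochastic and Integral Geometry}. Springer.
\bibitem{SV} Szenes, A., Vergne, M. (2003). Residue formulae for vector partitions and
Euler--MacLaurin sums. {\em Adv. Appl. Math.} 30, 295--342.
\bibitem{Zha} Zhang, G. (1999). The affine Sobolev inequality. {\em J. Differential Geom.} 53,
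183--202.
\end{thebibliography}}

\end{document}
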